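# Fisher Markets with Mutual Influence: Constant Inapproximability with Two Goods

Claude

*Autonomous unpublished manuscript*

## Abstract

An influence Fisher market is a model of trade in which a buyer's taste for a good depends on what her neighbors in a social network consume. Known hardness results for these markets use one-way influence to make the buyers' game difficult at fixed prices. Friendship, however, is mutual, and mutual influence turns that game into a potential game. In this paper, we study markets with equal budgets and an unweighted undirected network, in which each buyer either wants one fixed good or values each good in proportion to her friends' consumption of it. With two goods, an exact Nash equilibrium among the buyers is easy to find at any prices. Nevertheless, we prove that computing an $\varepsilon$-competitive equilibrium of a two-good market is PPAD-complete for an absolute constant relative error $\varepsilon>0$. We also give an exact polynomial-time algorithm for two-good markets in which all influenced buyers have the same number of friends. Allowing either a second degree or a third good makes the problem PPAD-hard at inverse-polynomial accuracy.

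## 1 Introduction

General equilibrium theory explains prices as the solution to a system of optimality and market-clearing conditions. Arrow and Debreu (1954) showed that this system has a solution under broad assumptions. For Fisher markets, whose buyers arrive with money rather than goods, a solution can often be computed as well. If utilities are continuous, concave, and homogeneous (CCH), the equilibria are the optima of a convex program (Eisenberg and Gale, 1959; Eisenberg, 1961).

That program assumes that each buyer cares about her own bundle alone. Yet a game console or a messaging service is worth more to someone whose friends use it. Chen and Teng (2011) began the computational study of such effects. They proved that approximating an equilibrium to inverse-polynomial accuracy is PPAD-hard with two goods, and with four goods on planar networks of bounded degree. Their reduction holds prices nearly constant and uses weighted one-way links to place a hard Nash equilibrium problem among the buyers.

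Zhao, Goktas, and Greenwald (2023) sought a tractable theory in the Fisher setting. They proved that equilibria exist, characterized them through pseudo-games, and proposed a form of *tâtonnement* in which an oracle supplies a Nash equilibrium of the buyers' game at each price. Their polynomial-time guarantees assume utilities that are homogeneous in the buyer's own bundle and jointly concave in all bundles. Such utilities cannot depend on the neighbors' bundles (Proposition 1). The question behind their algorithm therefore remains: *if the buyers' game is easy at every price, can the market be cleared efficiently?*

Mutual influence is the natural test case. We consider *friendship markets*, in which budgets are equal and the network is a simple undirected graph. Each buyer is a *loyalist*, who wants one fixed good, or a *conformist*, who values each good in proportion to her friends' consumption of it. At fixed prices the conformists play a potential game. With two goods, they reach an exact Nash equilibrium after at most one move each.

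Our main result answers the question in the negative, unless PPAD has polynomial-time algorithms. For an absolute constant $\varepsilon>0$, computing an $\varepsilon$-competitive equilibrium of a two-good friendship market is PPAD-complete (Theorem 3). Here $\varepsilon$ bounds the relative error in each buyer's utility and in market clearing. The auctioneer controls just one relative price, which matters only up to constant precision. The difficulty lies in finding a Nash equilibrium of the buyers that also clears the market.

Unequal numbers of friends are essential to this result. If there are two goods and all conformists have the same degree, the whole market has a potential function, and we compute an exact equilibrium in polynomial time (Theorem 1). With two distinct degrees, or with one degree and three goods, the problem is PPAD-hard at inverse-polynomial accuracy (Theorem 4).

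Reductions for PPAD usually connect one-way gates in cycles. An undirected network can imitate a one-way gate by letting a heavy edge drive a light one, but weights cannot decrease around a cycle. Moreover, conformity between two goods offers no direct way to negate a signal. We overcome the first obstacle by spreading a reversible computation along a curve of Nash equilibria, with a buyer's response to the price serving as its clock. We overcome the second with unstable equilibria, which respond negatively to their inputs. The single market-clearing condition forces polynomially many gadgets into their unstable equilibria at once.

**Related Work.** Chen and Teng (2011) is the closest earlier work. Datar (2025) studies monotonicity and learning in influence Fisher markets through variational inequalities. Ghiglino and Goyal (2010) and Li, Zenou, and Zhou (2026) analyze prices and welfare under network externalities, and the latter identify regularity as a sufficient condition for efficiency. Our conformists follow the threshold rule of Morris (2000), with a threshold set by the market. Without influence, constant inapproximability is known for Fisher markets with many goods and separable piecewise-linear concave utilities (Deligkas et al., 2024).

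Network coordination games are CLS-complete (Anagnostides, Panageas, and Yan, 2026), and gradient methods solve them to inverse-polynomial additive accuracy. Both statements also hold for a team that faces one zero-sum adversary (Anagnostides et al., 2023). General min-max optimization, in contrast, is PPAD-hard (Bernasconi and Castiglioni, 2026).

Our construction borrows several ideas. Decreasing weights are a standard way to run circuits on symmetric networks (Schäffer and Yannakakis, 1991; Orponen, 1996). Using a clock to give direction to symmetric couplings goes back to the parametron (Goto, 1959). We also use the uncomputation of Bennett (1973) and the PURIFY gate of Deligkas et al. (2022). Our treatment of negation is similar in spirit to Huffman's (1971) use of feedback to save inverters. Our algorithm uses the mass-shifting step of Motzkin and Straus (1965).

## 2 Preliminaries

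This section introduces our main tool, threshold networks, and then the markets that we study. All proofs are in the appendix.

### 2.1 Notation

Vectors and matrices are written in bold. A number in $[0,1]$ is *Boolean* if it is $0$ or $1$, and *fractional* otherwise. Constants hidden by $O(\cdot)$ are absolute.

An instance of End-of-Line consists of circuits $\mathsf S,\mathsf P:\{0,1\}^r\to\{0,1\}^r$ with $\mathsf P(\mathbf 0)=\mathbf 0\ne\mathsf S(\mathbf 0)$. A solution is a string $\mathbf v$ with $\mathsf P(\mathsf S(\mathbf v))\ne\mathbf v$ or $\mathsf S(\mathsf P(\mathbf v))\ne\mathbf v\ne\mathbf 0$. This problem is PPAD-complete. Finding a point that is approximately fixed by a polynomial-time computable Lipschitz self-map of a cube is in PPAD (Papadimitriou, 1994; Etessami and Yannakakis, 2010).

### 2.2 Threshold Networks

A **threshold network** has a finite set of nodes, two of which are called $\mathrm{in}$ and $\mathrm{out}$. It has symmetric nonnegative integer weights $w_{ab}=w_{ba}$, with loops allowed. Each node $a$ has total weight $D_a=\sum_b w_{ab}\ge1$ and an integer threshold $h_a\in[0,D_a]$.

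A **state** $\mathbf y$ gives each node a value in $[0,1]$. The **field** at $a$ is $\varphi_a(\mathbf y)=\sum_b w_{ab}y_b-h_a$. The state is **$\delta$-balanced** if, for every $a\ne\mathrm{in}$,
$$\varphi_a(\mathbf y)>\delta D_a\implies y_a=1,\qquad \varphi_a(\mathbf y)<-\delta D_a\implies y_a=0 .$$

### 2.3 Fisher Markets with Mutual Influence

**Definition 1 (Friendship Market).** A friendship market has $n$ buyers, each with budget $1$, and $m$ divisible goods, each in unit supply. The buyers are the vertices of a simple undirected graph, in which buyer $i$ has neighbors $N_i$ and degree $d_i$. Each buyer is one of the following:

- a **loyalist** of some good $j$, with utility $u_i=x_{ij}$;
- a **conformist**, with utility $u_i=\sum_{k\in N_i}\mathbf x_i\cdot\mathbf x_k$.

Every good has a loyalist, and every conformist has a neighbor.

These utilities are linear in the buyer's own bundle. They are thus CCH in the sense of Zhao et al. (2023), and they are linear influence functions in the sense of Chen and Teng (2011). Loyalists supply the intrinsic tastes in the model. Without them, the equal split would always be an equilibrium.

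An allocation $\mathbf X\ge0$ and prices $\mathbf p>0$ form an **$\varepsilon$-competitive equilibrium ($\varepsilon$-CE)** if:

1. each buyer spends at most $1$ and obtains at least $1-\varepsilon$ times the largest utility she can afford, given the others' bundles;
2. $|\sum_i x_{ij}-1|\le\varepsilon$ for every good $j$.

A $0$-CE is a **competitive equilibrium (CE)**.

Our hardness results do not conflict with the polynomial-time results of Zhao et al. (2023), because their Assumption 3 excludes influence.

**Proposition 1.** *Let $u(\mathbf x,\mathbf y)$ be continuous and jointly concave on a nonnegative orthant, with $u(\lambda\mathbf x,\mathbf y)=\lambda u(\mathbf x,\mathbf y)$ for all $\lambda\ge0$. Then $u$ does not depend on $\mathbf y$.*

With two goods, we describe an outcome by the money $s_i=p_1x_{i1}$ that each buyer spends on good 1. We write
$$\sigma=\sum_i s_i,\qquad \bar s_i=\frac1{d_i}\sum_{k\in N_i}s_k,\qquad \theta(\sigma)=\frac{\sigma^2}{\sigma^2+(n-\sigma)^2}.$$
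The function $\theta$ is increasing and $(2/n)$-Lipschitz on $[0,n]$. A **profile** is a vector $\mathbf s\in[0,1]^n$ that equals $1$ at the loyalists of good 1 and $0$ at the loyalists of good 2.

**Lemma 1.** *Consider a two-good friendship market.*

*(a) A profile yields a CE with prices $(\sigma,n-\sigma)$ if every conformist satisfies*
$$\bar s_i>\theta(\sigma)\implies s_i=1,\qquad \bar s_i<\theta(\sigma)\implies s_i=0. \tag{1}$$

*(b) Suppose that each good has at least $n/3$ loyalists and that every conformist is adjacent to a loyalist. In an $\varepsilon$-CE with $\varepsilon$ below an absolute constant, each loyalist's $s_i$ is within $\varepsilon$ of its profile value, and every conformist satisfies*
$$(1-s_i)\big(\bar s_i-\theta(\sigma)\big)\le O(\varepsilon),\qquad s_i\big(\theta(\sigma)-\bar s_i\big)\le O(\varepsilon). \tag{2}$$

## 3 Computation of Competitive Equilibrium via Potential Functions

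We first observe that the Nash equilibrium oracle required by *tâtonnement* is easy to implement.

**Proposition 2.** *Fix positive prices in a two-good friendship market, and give the loyalists their optimal bundles. The conformists' game has the exact potential $\sum_{\{i,k\}\in E}\mathbf x_i\cdot\mathbf x_k$, where $E$ is the edge set. An exact Nash equilibrium can be found with at most $n$ best responses.*

If all conformists have degree $d$, the effect of prices can be included in the potential. Define
$$\Psi(\mathbf s)=\sum_{\{i,k\}\in E}s_is_k-d\int_0^{\sigma}\theta(t)\,dt .$$
Then $\partial\Psi/\partial s_i=d(\bar s_i-\theta(\sigma))$ for each conformist, so (1) is the first-order condition for maximizing $\Psi$. Algorithm 1 finds an exact solution by moving among profiles on which $\Psi$ takes only polynomially many values.

> **Algorithm 1: Potential Ascent for Equal Degrees**
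>
> **Input:** a two-good friendship market whose conformists have equal degrees.
> **Output:** a profile satisfying (1).
>
> Set $s_i=0$ for every conformist. While some conformist $i$ violates (1):
>
> 1. Move $s_i$ toward her preferred good by the largest $\eta\in\{\frac12,\frac14,\dots\}$ after which $\bar s_i-\theta(\sigma)$ keeps its strict sign.
> 2. While two nonadjacent conformists are fractional, lower $s$ at the one with smaller $\bar s$ and raise it equally at the other, until one is Boolean. Break ties arbitrarily.
> 3. Group the fractional conformists $k$ by their number $e_k$ of neighbors of value $1$. Redistribute their total by filling the groups in decreasing order of $e_k$, equally within each group.
> 4. If a group is still fractional, move its common value in the direction of $\bar s_k-\theta(\sigma)$, until this difference vanishes or the value is Boolean.

**Theorem 1.** *In a two-good friendship market whose conformists all have the same degree, Algorithm 1 computes an exact CE in polynomial time. The prices and allocations are algebraic numbers of degree at most three.*

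## 4 Hardness of Competitive Equilibrium via Threshold Networks

In general, a buyer's effect on prices is proportional to her budget, while the effect of prices on her incentives is proportional to her degree. When degrees differ, the price can therefore carry a signal in one direction, from many buyers of low degree to a few of high degree. We show that one such signal is enough for hardness.

**Theorem 2.** *There is a constant $\delta>0$ and a polynomial-time map from End-of-Line instances to threshold networks with polynomially bounded weights, such that in every $\delta$-balanced state:*

1. *if $y_{\mathrm{in}}$ is Boolean, then $y_{\mathrm{out}}=y_{\mathrm{in}}$;*
2. *if $y_{\mathrm{out}}$ is fractional, then a solution to the instance can be recovered from the state in polynomial time.*

The network reads its input as the position of a clock. Certain balanced states, which we call valid, store a partial computation. As the clock advances, a valid state replaces a string $\mathbf v$ by $\mathsf S(\mathbf v)$. Near the end of the clock's range, the curve of valid states folds back along an unstable equilibrium of one node. It carries the new string to the beginning, where it folds again. In this way it follows the End-of-Line path. A shallow circuit tests validity. Except at solutions, any state that resembles a valid one is itself valid, so the test has a Boolean answer. We never need to describe the invalid states.

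To obtain a market, we replace each node by a class of conformists and each weighted edge by a pseudorandom graph. Many buyers of low degree copy the output class, and so determine the relative price. The input class buys the cheaper good. A Boolean output would thus force the opposite input, so the output must be fractional.

**Theorem 3.** *There is an absolute constant $\varepsilon>0$ such that computing an $\varepsilon$-CE of a two-good friendship market is PPAD-complete.*

The next statement follows from Theorem 3 and Proposition 2.

**Corollary 1.** *Unless PPAD has polynomial-time algorithms, no polynomial-time algorithm finds an $\varepsilon$-CE of every two-good friendship market, for this $\varepsilon$. This holds even with an oracle that returns an arbitrary exact Nash equilibrium of the buyers at any queried prices.*

Neither hypothesis of Theorem 1 can be dropped.

**Theorem 4.** *Computing an $n^{-2}$-CE of a friendship market is PPAD-hard in each of the following cases:*

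*(a) there are two goods, and the conformists' degrees take two values;*

*(b) there are three goods, and all conformists have the same degree.*

## 5 Conclusion

We studied Fisher markets in which conformists influence one another along the edges of an undirected graph. With two goods, the buyers' game is easy at every price. Clearing the market is also easy when the conformists have equal degrees, but in general it is PPAD-complete, even with a small constant error. A tractable theory of social influence must therefore restrict how the network interacts with prices, in addition to restricting the buyers' game.

Our constant is very small, and our hard graphs have large and widely varying degrees. The complexity on graphs of bounded degree remains open. So does the complexity when a constant fraction of the buyers may receive suboptimal bundles.

## Appendix A: Omitted Proofs for Sections 2 and 3

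**Proof of Proposition 1.** Homogeneity gives $u(\mathbf 0,\cdot)=0$. Let $\mathbf y,\mathbf y'$ be strictly positive. Choose $t\in(0,1)$ so that $\mathbf y''=(\mathbf y'-t\mathbf y)/(1-t)\ge0$. By concavity,
$$u(\mathbf x,\mathbf y')\ge t\,u(\mathbf x/t,\mathbf y)+(1-t)\,u(\mathbf 0,\mathbf y'')=u(\mathbf x,\mathbf y).$$
Exchanging $\mathbf y$ and $\mathbf y'$ gives equality, and continuity extends it to the boundary. ∎

**Proof of Lemma 1.** Put $\theta=p_1^2/(p_1^2+p_2^2)$. A conformist's utility per unit of money spent on good $j$ equals her neighbors' total spending on $j$, divided by $p_j^2$. If all budgets are spent, her two rates are proportional to
$$\beta_1=\bar s_i/\theta,\qquad \beta_2=(1-\bar s_i)/(1-\theta). \tag{3}$$
The prices $(\sigma,n-\sigma)$ clear the market and give $\theta=\theta(\sigma)$. This proves (a).

For (b), each loyalist spends at least $1-\varepsilon$ on her good. Each conformist then has a positive optimal utility, so she also spends at least $1-\varepsilon$. It follows that $p_1=\sigma(1+O(\varepsilon))$ and $p_2=(n-\sigma)(1+O(\varepsilon))$. Hence $\theta=\theta(\sigma)+O(\varepsilon)\in[\frac16,\frac56]$, and the normalized rates satisfy (3) up to $O(\varepsilon)$. They are $O(1)$, and
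$$\beta_1-\beta_2=\frac{\bar s_i-\theta}{\theta(1-\theta)}+O(\varepsilon).$$
Approximate optimality gives $s_i\beta_1+(1-s_i)\beta_2\ge(1-\varepsilon)\max(\beta_1,\beta_2)$. Thus $(1-s_i)(\beta_1-\beta_2)\le\varepsilon\beta_1$ and $s_i(\beta_2-\beta_1)\le\varepsilon\beta_2$, which imply (2). ∎

**Proof of Proposition 2.** The terms of the potential that involve a conformist's bundle sum to her utility. Start all conformists at $s_i=0$. While some conformist at $0$ has $\bar s_i>p_1^2/(p_1^2+p_2^2)$, move her to $1$. No $\bar s_i$ ever decreases, so nobody wishes to move back. By (3), the final profile is a Nash equilibrium. ∎

**Proof of Theorem 1.** Call a profile *simple* if its fractional conformists form a clique, possibly empty, whose members share a value $\alpha$, have the same number $e$ of neighbors of value $1$, and satisfy $\bar s_k=\theta(\sigma)$. Suppose that the clique has size $c\ge1$ and that $n_1$ buyers have value $1$. Then $\sigma=n_1+c\alpha$ and
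$$\big(e+(c-1)\alpha\big)\big(\sigma^2+(n-\sigma)^2\big)=d\sigma^2 .$$
This equation in $\alpha$ has degree at most three and polynomially bounded integer coefficients. It is not an identity, because $\sigma^2+(n-\sigma)^2$ does not divide $d\sigma^2$.

The value of $\Psi$ at a simple profile is determined by $n_1,c,e,\alpha$ and the number of edges between buyers of value $1$. It therefore takes $O(n^5)$ values.

The initial profile is simple. Suppose that a round begins at a simple profile, so that the violating conformist is Boolean.

- Step 1 strictly increases $\Psi$, because $\bar s_i$ is unchanged and $\theta$ is monotone.
- A transfer in Step 2 preserves $\sigma$. Since the two buyers are nonadjacent, $\Psi$ changes linearly, with nonnegative slope. After at most $n$ transfers, the fractional conformists form a clique $K$.
- With $\sum_{k\in K}s_k$ fixed, $\Psi$ equals $\sum_{k\in K}(e_ks_k-s_k^2/2)$ plus a constant. The maximizer is $s_k=\min\{1,\max\{0,e_k-\lambda\}\}$ for some $\lambda$. Since the $e_k$ are integers, this is the outcome of Step 3, and at most one group remains fractional.
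- Step 4 follows the sign of the derivative of $\Psi$ and ends at a simple profile.

Thus there are $O(n^5)$ rounds.

In Step 1, $\bar s_i-\theta(\sigma)$ is a nonzero algebraic number of degree at most three and polynomial height. Its absolute value is at least $n^{-O(1)}$, and hence $\eta\ge n^{-O(1)}$. Steps 1–3 use numbers in $\mathbb Q(\alpha)$ of polynomial bit length, and Step 4 compares such a number with the roots of a polynomial of degree at most three. Each round therefore takes polynomial time. Lemma 1(a) completes the proof. ∎

## Appendix B: Proof of Theorem 2

Throughout, we consider a $\delta$-balanced state, and we use the same symbol for a node and its value.

### B.1 Gates

We specify most nodes by a **scale** $w$ and a **drive**, which is an affine expression with nonnegative coefficients on its variables. Each coefficient, multiplied by $w$, is the weight of an *input edge* or of the node's loop. The threshold is $-w$ times the constant term. All other edges at the node are its *output edges*.

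We will choose scales so that the output edges have total weight at most $w/100$. The coefficients of each drive sum to at most $13$. For $\delta\le1/1400$, we obtain the following rule:
$$\text{a node equals }1\text{ if its drive exceeds }0.02,\text{ and equals }0\text{ if its drive is below }-0.02. \tag{4}$$

The **comparator** $[y>\kappa]$ has drive $y-\kappa$. The gates $y\wedge y'$ and $y\vee y'$ have drives $y+y'-\frac32$ and $y+y'-\frac12$. They are correct on Boolean inputs. In addition, one input equal to $0$ forces a conjunction to $0$, and one input equal to $1$ forces a disjunction to $1$. Larger conjunctions and disjunctions are balanced trees of these gates.

A **thermometer** on $y$ is a binary tree of logarithmic depth with root $y$, in which each internal node $y'$ has the ordered children $[y'>\frac13]$ and $[y'>\frac23]$. Either the first child is $1$ or the second is $0$. By induction, the leaves consist of ones, then at most one fractional value, then zeros. If $y$ is Boolean, all leaves equal $y$.

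### B.2 Inverters

An **inverter** has an argument $\alpha$ and a control $c\in[0,2]$, which is the sum of two nodes. It contains two nodes with loops:

- a node $\rho$ with drive $4(\rho-\frac12)+4(c-1)$;
- a node $\ell$ with drive $4(\ell-\frac12)+4(c'-1)+(\alpha-\frac12)$, where $c'=[\rho>0.4]+[\rho>0.6]$.

Its outputs are $\neg\alpha:=[\ell>\frac12]$, $L:=[\ell>0.2]$, and $H:=[\ell>0.8]$.

**Lemma 2.** *If $c=0$ then $\ell=0$, and if $c=2$ then $\ell=1$. If $\ell$ is fractional, then:*

1. *$c\le1$ implies $H=0$;*
2. *$c\ge1$ implies $L=1$;*
3. *$c=1$ implies $\neg\alpha=1-\alpha$ whenever $\alpha$ is Boolean.*

*Proof.* By (4), $c=0$ gives $\rho=0$, then $c'=0$, and then $\ell=0$. The case $c=2$ is symmetric.

If $\ell$ is fractional, then so is $\rho$, since a Boolean $\rho$ gives $c'\in\{0,2\}$. Both drives then lie in $[-0.02,0.02]$. If $c\le1$, then $\rho\ge0.495$, so $c'\ge1$ and $\ell\le0.63$. If $c\ge1$, then symmetrically $c'\le1$ and $\ell\ge0.37$. If $c=1$, then $c'=1$. In that case $\ell\ge0.62$ when $\alpha=0$, and $\ell\le0.38$ when $\alpha=1$. ∎

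### B.3 The output

Section B.4 builds a **core** with one input, an output $V$, and some inverters. Number these inverters, together with one that computes $\neg V$, from $1$ to $K$.

Let $o_1,\dots,o_{2K+3}$ be a thermometer on $\mathrm{in}$. Put $c_i=o_i+o_{2K+4-i}$ for $i\le K+1$. Inverter $i$ has control $c_i$, and the core has input $o_{K+2}$. Set $L_{K+1}=o_{K+1}$ and $H_{K+1}=o_{K+3}$, and define
$$\mathrm{out}=\bigvee_{i=1}^{K+1}\big(L_1\wedge\dots\wedge L_{i-1}\wedge H_i\big)\ \vee\ \big(L_1\wedge\dots\wedge L_{K+1}\wedge\neg V\big). \tag{5}$$

Call a state **sound** if $c_i=1$ and $\ell_i$ is fractional for every $i\le K$. In a sound state, every inverter negates Boolean arguments correctly.

**Lemma 3.** *If $\mathrm{in}$ is Boolean, then $\mathrm{out}=\mathrm{in}$. If the state is not sound, then $\mathrm{out}$ is Boolean.*

*Proof.* For every $i\le K+1$, $c_i=0$ gives $L_i=H_i=0$, and $c_i=2$ gives $L_i=H_i=1$. Taking $i=1$ proves the first claim.

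The order of the thermometer gives
$$c_i<1\implies c_{i+1}=0,\qquad c_i>1\implies c_{i+1}=2 .$$
Let $i$ be the first inverter that violates soundness. By Lemma 2, $H_j=0$ and $L_j=1$ for all $j<i$. There are three cases.

- If $\ell_i$ is Boolean, then $L_i=H_i=\ell_i$, so $\mathrm{out}=\ell_i$.
- If $\ell_i$ is fractional and $c_i<1$, then $H_i=H_{i+1}=L_{i+1}=0$, so $\mathrm{out}=0$.
- If $\ell_i$ is fractional and $c_i>1$, then $L_i=H_{i+1}=1$, so $\mathrm{out}=1$. ∎

### B.4 The core

**The computation.** The *left data* are a flag $f\in\{0,1\}$ and a string $\mathbf v\in\{0,1\}^r$. The *right data* are a string $\mathbf v'\in\{0,1\}^r$. For a *mode* $\mu\in\{0,1\}$, define
$$\mathrm{Fwd}_\mu(f,\mathbf v)=\begin{cases}\mathbf v&\mu=0,\\ \mathsf S(\mathbf v)&\mu=1,\ f=0,\\ \mathbf 0&\mu=1,\ f=1,\end{cases}
\qquad
\mathrm{Bwd}_\mu(\mathbf v')=\begin{cases}(0,\mathbf v')&\mu=0,\\ (0,\mathsf P(\mathbf v'))&\mu=1,\ \mathbf v'\ne\mathbf 0,\\ (1,\mathbf 0)&\mu=1,\ \mathbf v'=\mathbf 0.\end{cases}$$
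Left data are *admissible* if $f=0$, or if $\mu=1$ and $(f,\mathbf v)=(1,\mathbf 0)$. Every value of $\mathrm{Bwd}_\mu$ is admissible. Checking the cases gives two facts.

- **(E1)** If $(f,\mathbf v)$ is admissible and $\mathrm{Bwd}_\mu(\mathrm{Fwd}_\mu(f,\mathbf v))\ne(f,\mathbf v)$, then $\mathbf v$ is a solution. In the case $\mathsf S(\mathbf v)=\mathbf 0$, this follows from $\mathbf v\ne\mathbf 0=\mathsf P(\mathbf 0)$.
- **(E2)** If $\mathrm{Fwd}_\mu(\mathrm{Bwd}_\mu(\mathbf v'))\ne\mathbf v'$, then $\mathbf v'$ is a solution.

Take Boolean circuits for $\mathrm{Fwd}$ and $\mathrm{Bwd}$ with bounded fan-in and fan-out, whose output gates feed no gate of the same circuit. Identify the output gates of $\mathrm{Fwd}$ with the right data, and those of $\mathrm{Bwd}$ with the left data. The gates of both circuits, together with $\mu$, are the **cells**. Each cell other than $\mu$ has an equation that expresses it as a function of $O(1)$ other cells.

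Each side has a list of cells:

- The *left list* consists of $\mu$, the gates of $\mathrm{Fwd}$, and the non-output gates of $\mathrm{Bwd}$.
- The *right list* consists of $\mu$, the gates of $\mathrm{Bwd}$, and the non-output gates of $\mathrm{Fwd}$.

Gates are listed in topological order. The arguments of a listed cell are thus data of that side or earlier cells in the list. Let the lists have lengths $J_L$ and $J_R$.

**The clock.** Put $T=5(J_L+J_R+2)$. Let $\tau_1,\dots,\tau_T$ be a thermometer on the core's input, and call $\tau=\sum_k\tau_k$ the *time*. The *local time* is $t=\tau$ on the left and $t=T-\tau$ on the right.

For a nonempty proper subset $I$ of $\{0,\dots,T\}$, define the signal $\langle I\rangle$ as the disjunction of $\tau_k\wedge\neg\tau_{k'+1}$ over the maximal intervals $[k,k']$ of $I$. Factors with indices out of range are omitted. In a sound state, $\langle I\rangle=1$ if both $\lfloor\tau\rfloor$ and $\lceil\tau\rceil$ lie in $I$, and $\langle I\rangle=0$ if neither does.

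Each cell has two sets of integer times. Its *enable times* are the local times $5j-1,\dots,5j+2$, for each list in which it has position $j$. Its *hold times* are the times whose local time is at least $5j+2$ for every such list. In particular, the data of a side are held throughout that side's half of the clock.

**The cell nodes.** Each cell is a node $y$, with the following attached gates.

- For each argument $y'$ of its equation, there is a **port** $y'\wedge\langle\text{enable times of }y\rangle$. We call it a port *on* $y'$.
- A constant-size circuit of gates and inverters evaluates the equation on these ports. Its last gate is the **driver** $\gamma$ of $y$. The driver of $\mu$ is instead $[z>\frac34]$, with $z$ defined below.
- There are two **keepers**, $k^+=y\wedge\langle\text{hold times}\rangle$ and $k^-=y\vee\langle\text{all other times}\rangle$.
- There are two **probes**, $[y>0.8]$ and $[y>0.2]$. They define the literals $y^1=[y>0.8]$ and $y^0=\neg[y>0.2]$.

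The edge from the driver to $y$ has weight $U$, and the keepers have scale $BU$, with $U$ and $B$ chosen below. We set the threshold of $y$ so that its field is
$$U(\gamma-\tfrac12)+BU(k^++k^--1)+(\text{ports on }y)+(\text{probes of }y)+(\text{reset}). \tag{6}$$
The port and probe terms are the values of those nodes, multiplied by the weights of their edges to $y$. The reset term comes from one further edge. It is $3BU\langle\{0\}\rangle$ for $f$, and $3BU(\langle\{1,\dots,T\}\rangle-1)$ for each bit of $\mathbf v$. Other cells have no reset term. All reset terms vanish for $\tau\ge1$.

**The direction node.** Let $\mathrm{open}=\langle\{2,\dots,T-2\}\rangle$. Let $g=f\wedge\langle\{0,1,2\}\rangle$, which we count as a port on $f$. The node $z$ has drive
$$(z-\tfrac12)+(\mathrm{open}-1)+2g .$$
Let $\zeta$ be another comparator $[z>\frac34]$, with literals $\zeta$ and $\neg\zeta$. The equation of the cell $\mu$ is $\mu=\zeta$.

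**The test.** Fix a side whose list has length $J$. For $0\le j\le J$, its **stage $j$** is the conjunction of:

1. the signal of the local times $5j,\dots,5j+5$, called its *window*;
2. $[z>0.2]$;
3. $y^0\vee y^1$ for every data cell $y$ of that side;
4. the equations of the first $j$ listed cells, each written as a disjunction, over its satisfying assignments, of conjunctions of literals;
5. on the left only, the admissibility condition $f^0\vee(f^1\wedge\zeta\wedge\bigwedge_k v_k^0)$.

The core's output $V$ is the disjunction of all stages of both sides. The windows cover $[0,T]$, and consecutive windows share an endpoint.

### B.5 The weights

Remove the cells and $z$, and ignore loops. The input edges of the remaining nodes form an acyclic graph of polynomial size, bounded fan-in, and logarithmic depth. We assign scales in reverse topological order. Except for the keepers, each node receives $100$ times the total weight of its output edges, or scale $1$ if it has none.

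First treat (5), including all comparators $L_i$ and $H_i$, and the test, including the probes but excluding the clock signals. These scales do not depend on $U$ or $B$. Let $U$ be $100$ times the total weight of the edges assigned so far.

Only $O(1)$ nodes lie between a port and the cell that it drives. Hence all drivers and ports have scale $O(U)$. Assigning the scales of $z$ and $g$ by the same rule gives $O(U)$ as well. There are $O(1)$ ports on each cell. We can therefore choose an absolute constant $B$ such that a cell's edges to its driver, its probes, and the ports on it have total weight at most $BU/2$.

Finally, assign the scales of all remaining nodes. There are polynomially many paths, and weights grow by a constant factor at each of logarithmically many steps. All weights are therefore polynomial. Multiplying them by a common constant makes the thresholds integers.

Each cell has total weight $D_y=O(U)$. Fix an absolute constant $\delta\le1/1400$ such that $\delta D_y\le U/100$ for every cell.

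### B.6 Analysis of the core

Assume that the state is sound. Say that a cell is *near* $b\in\{0,1\}$ if $|y-b|\le0.3$. If the literal $y^b$ is nonzero, then $y$ is near $b$. If $y=b$, then $y^b=1$. A cell is *held* if both $\lfloor\tau\rfloor$ and $\lceil\tau\rceil$ are hold times, and *released* if neither is.

**Lemma 4.** *Suppose that the reset term of a cell $y$ is zero or pushes toward $b$. Then $y=b$ in each of the following cases:*

1. *$y$ is held and near $b$;*
2. *the ports on $y$ are $0$, its driver equals $b$, and $y$ is near $b$;*
3. *the ports on $y$ are $0$, its driver equals $b$, and $y$ is released.*

*Proof.* In case 1, both keepers equal $b$. Their term in (6) is $\pm BU$, which outweighs the driver, ports, and probes by at least $BU/2$.

In case 2, $k^-=1$ if $b=1$, and $k^+=0$ if $b=0$. The keepers' term is thus zero or pushes toward $b$. In case 3, $k^+=0$ and $k^-=1$, so this term is zero. In both cases, the driver contributes $U/2$ toward $b$, while the probes contribute at most $U/100$. ∎

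Rule (4) gives three facts about $z$.

- **(Z1)** If $g=0$, then $z=0$ or $z\ge0.48$. If also $\mathrm{open}=0$, then $z=0$.
- **(Z2)** If $g=1$, or if $\mathrm{open}=1$ and $z>0.52$, then $z=1$.
- **(Z3)** If $3\le\tau\le T-2$, then $z\in\{0,1\}\cup[0.48,0.52]$. Hence $\zeta$ is Boolean and equals the driver of $\mu$.

**Lemma 5.** *In a sound state, $V=1$ if $\tau=0$, and $V=0$ if $\tau=T$. If $V$ is fractional, then rounding the cells of $\mathbf v$ or of $\mathbf v'$ gives a solution.*

*Proof.* At $\tau=0$, the reset terms dominate (6), so $(f,\mathbf v)=(1,\mathbf 0)$. Then $g=z=1$, and left stage $0$ equals $1$. At $\tau=T$, (Z1) gives $z=0$, so every stage is $0$.

Now suppose that $V\ne0$. We show that $V=1$ or that the data contain a solution. Some stage $j$ of some side is nonzero, and hence so is each of its conjuncts. Its window gives
$$5j-1<t<5j+6 .$$
The data of that side and its first $j$ listed cells are each near a bit. If $j\ge1$, then $\zeta$ is Boolean by (Z3), and these bits satisfy the equations in conjunct 4.

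*The data and $z$.* The data of this side are held. We claim that they are Boolean and that conjuncts 2 and 5 equal $1$.

- If $j\ge1$, the reset terms vanish. The claim follows from Lemma 4(1) and (Z3).
- If $j=0$ on the right, or $j=0$ on the left with $f$ near $0$, then $g=0$. Conjunct 2 gives $z\ne0$. By (Z1), $z\ge0.48$ and $\mathrm{open}\ne0$. Thus $\tau>1$, the reset terms vanish, and Lemma 4(1) applies.
- If $j=0$ on the left with $f$ near $1$, conjunct 5 shows that $\mathbf v$ is near $\mathbf 0$ and that $z\ge0.73$. The reset terms push toward these data, so $(f,\mathbf v)=(1,\mathbf 0)$. We have $g=1$ if $\tau\le2$, and $\mathrm{open}=1$ otherwise. By (Z2), $z=1$.

*The listed cells.* Cells $1,\dots,j-1$ are held, so they are Boolean by Lemma 4(1). The same holds for cell $j$ if $t\ge5j+2$. Otherwise cell $j$ is enabled, and the enable signals of all other cells are $0$. Its driver then equals the bit that it is near, and the ports on it are $0$. Lemma 4(2) shows that it is Boolean.

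Every conjunct of the stage other than its window therefore equals $1$. Four cases remain.

- If $5j\le t\le5j+5$, then stage $j$ equals $1$.
- If $t<5j$, then stage $j-1$ equals $1$.
- Suppose that $t>5j+5$ and $j<J$. Then cell $j+1$ is enabled and released, and the ports on it are $0$. Its driver is Boolean and correct, by (Z3) in the case of $\mu$. By Lemma 4(3), the cell satisfies its equation. Thus stage $j+1$ equals $1$.
- Suppose that $t>5j+5$ and $j=J$. All cells are Boolean, and the time lies in the last window of the other side. All equations hold, except possibly those of this side's data. If one of those fails, (E1) or (E2) gives a solution. Otherwise the left data equal $\mathrm{Bwd}_\mu(\mathbf v')$ and are admissible, so the last stage of the other side equals $1$. ∎

**Proof of Theorem 2.** Part 1 is contained in Lemma 3. For part 2, suppose that $\mathrm{out}$ is fractional. By Lemma 3, the state is sound, so $L_i=1$ and $H_i=0$ for all $i\le K$.

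If $o_{K+2}=0$, then $H_{K+1}=0$, and $\neg V=0$ by Lemma 5, so $\mathrm{out}=0$. If $o_{K+2}=1$, then $L_{K+1}=1$ and $\neg V=1$, so $\mathrm{out}=1$. Thus $o_{K+2}$ is fractional, which gives $L_{K+1}=1$ and $H_{K+1}=0$. A Boolean $V$ would now give $\mathrm{out}=1-V$. Hence $V$ is fractional, and Lemma 5 supplies a solution. ∎

## Appendix C: Proofs of Theorems 3 and 4

**Proof of Theorem 3.**

*Membership.* On the conformists' coordinates, consider the map
$$s_i\mapsto\min\{1,\max\{0,\,s_i+\bar s_i-\theta(\sigma)\}\}.$$
It is $O(1)$-Lipschitz in the maximum norm. Take a profile that it moves by at most $\eta=\varepsilon/(2n^2)$, and use the market-clearing prices $(\sigma,n-\sigma)$.

If $|\bar s_i-\theta(\sigma)|>\eta$, then buyer $i$ spends at least $1-\eta$ on her better good. Otherwise both rates in (3) lie within $\eta n^2$ of $1$, because $n^{-2}\le\theta(\sigma)\le1-n^{-2}$. In either case her bundle is $(1-\varepsilon)$-optimal. Thus the problem is in PPAD.

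*Construction.* Take the network of Theorem 2, and let it have $\nu$ nodes. Let $R=\lceil8/\delta\rceil$, and let $W$ be the least power of two that is at least every $D_a$. Let $q\ge W$ be a power of two, and put $Q=q^2/W$. We write $o(1)$ for a quantity that falls below any prescribed constant once $q$ exceeds a suitable polynomial in $\nu$ and $W$.

1. For each node $a$, create a class $C_a=\{a\}\times\mathbb F_q^2$ of conformists.
2. Choose sets $A_{ab}=A_{ba}\subseteq\mathbb F_q$ of size $qw_{ab}/W$. Join distinct buyers $(a,\boldsymbol\xi)$ and $(b,\boldsymbol\xi')$ if $\boldsymbol\xi\cdot\boldsymbol\xi'\in A_{ab}$.
3. Create $Rq^3$ loyalists of each good.
4. For $a\ne\mathrm{in}$, join each member of $C_a$ to $Q(D_a-h_a)$ loyalists of good 1 and $Qh_a$ loyalists of good 2. Join each member of $C_{\mathrm{in}}$ to $10RQD_{\mathrm{in}}$ loyalists of each good.
5. Give each member of $C_{\mathrm{out}}$ her own $q$ **followers**. A follower is a conformist adjacent to that member and to one loyalist of each good.

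This market has polynomial size and satisfies the hypotheses of Lemma 1(b). Consider an $\varepsilon$-CE, where $\varepsilon$ is a sufficiently small constant depending only on $\delta$. Let $y_a$ be the mean of $s_i$ over $C_a$, and let $\bar f$ be its mean over the $q^3$ followers.

*Most buyers see the class means.* Fix $a$ and $b$, and draw $\boldsymbol\xi$ uniformly from $\mathbb F_q^2$. If $\boldsymbol\xi'$ and $\boldsymbol\xi''$ are linearly independent, then $\boldsymbol\xi\cdot\boldsymbol\xi'$ and $\boldsymbol\xi\cdot\boldsymbol\xi''$ are independent and uniform. At most $2q^3$ ordered pairs are linearly dependent. Hence
$$\mathbb E\Big[\Big(\sum_{\boldsymbol\xi'}\big(\mathbf 1[\boldsymbol\xi\cdot\boldsymbol\xi'\in A_{ab}]-w_{ab}/W\big)\,s_{(b,\boldsymbol\xi')}\Big)^2\Big]\le2q^3 .$$
The same bound holds with all spending values replaced by $1$.

By Markov's inequality, all but an $O(\nu q^{-1/4})=o(1)$ fraction of each class are *typical*, in the following sense. Among all classes, a typical member of $C_a$ has $QD_a+O(q^{7/4})$ neighbors, whose values $s_k$ sum to $Q\sum_bw_{ab}y_b+O(q^{7/4})$. The missing loop and the $q$ followers fit within these errors.

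For a typical $i\in C_a$ with $a\ne\mathrm{in}$, we obtain
$$\sum_{k\in N_i}(s_k-\tfrac12)=Q\varphi_a(\mathbf y)+O(q^{7/4})+O(\varepsilon d_i),\qquad d_i=2QD_a+O(q^{7/4}). \tag{7}$$
Therefore
$$\bar s_i-\tfrac12=\frac{\varphi_a(\mathbf y)}{2D_a}+o(1)+O(\varepsilon).$$
For a typical $i\in C_{\mathrm{in}}$, we similarly obtain $|\bar s_i-\frac12|\le\frac1{40R}+o(1)+O(\varepsilon)$.

*The price.* Put $\omega=\sigma/n-\frac12$. Then
$$\omega=\frac{\bar f-\frac12}{2R+1}+o(1)+O(\varepsilon),\qquad \theta(\sigma)-\tfrac12=\frac{2\omega}{1+4\omega^2}. \tag{8}$$
In particular, $|\theta(\sigma)-\frac12|\le\delta/8$. If $\bar f\ge\frac34$, then $\theta(\sigma)-\frac12\ge\frac1{10R}$.

*A balanced state.* Obtain $\hat{\mathbf y}$ from $\mathbf y$ by rounding every value within $\delta/4$ of $0$ or $1$. Suppose that $a\ne\mathrm{in}$ and $\varphi_a(\hat{\mathbf y})>\delta D_a$. Then $\varphi_a(\mathbf y)>\frac34\delta D_a$, so typical members of $C_a$ have $\bar s_i-\theta(\sigma)\ge\delta/8$. By (2), they have $s_i\ge1-O(\varepsilon/\delta)$. Thus $\hat y_a=1$. Negative fields are symmetric, so $\hat{\mathbf y}$ is $\delta$-balanced.

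*The output is fractional.* Suppose that $\hat y_{\mathrm{out}}=1$. At least a $1-\delta$ fraction of $C_{\mathrm{out}}$ then have $s_i\ge\frac34$. Their followers have $\bar s_i\ge\frac7{12}-O(\varepsilon)$, and hence $s_i\ge1-O(\varepsilon)$. Thus $\bar f\ge\frac34$.

Typical members of $C_{\mathrm{in}}$ now have $\theta(\sigma)-\bar s_i\ge\frac1{20R}$. By (2), $\hat y_{\mathrm{in}}=0$, which contradicts part 1 of Theorem 2. The case $\hat y_{\mathrm{out}}=0$ is symmetric. So $\hat y_{\mathrm{out}}$ is fractional, and part 2 of Theorem 2 solves the End-of-Line instance. ∎

**Proof of Theorem 4.**

(a) Modify the preceding construction as follows. Use $q^6$ loyalists of each good, and omit the edges between loyalists and $C_{\mathrm{in}}$. Then add loyalist neighbors, split between the goods as evenly as possible, until the members of $C_{\mathrm{in}}$ have degree $q^6$ and all other conformists have degree $d=4\nu q^2+1$. Since $d$ is odd, each follower receives an exactly even split.

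Let $\varepsilon=n^{-2}$ and $G_i=\sum_{k\in N_i}(s_k-\frac12)$. Then
$$d_i\big(\bar s_i-\theta(\sigma)\big)=G_i-d_i\big(\theta(\sigma)-\tfrac12\big).$$
By (2), if this quantity has absolute value at least $\frac18$, then $s_i$ is within $O(n\varepsilon)=o(1)$ of the corresponding Boolean value. We have the following estimates.

- By the calculation in (7), $G_i=Q(\varphi_a(\mathbf y)+o(1))$ for typical $i\in C_a$ with $a\ne\mathrm{in}$.
- A follower $i$ of buyer $k$ has $G_i=s_k-\frac12+o(1)$.
- Every $i\in C_{\mathrm{in}}$ has $|G_i|\le\nu q^2$.

The first formula in (8) becomes $\omega=(\bar f-\frac12+o(1))/(2q^3)$. Thus $d\,|\theta(\sigma)-\frac12|=o(1)$, so the price term is negligible for conformists of degree $d$. As before, $\hat{\mathbf y}$ is $\delta$-balanced, and $\hat y_{\mathrm{out}}=1$ implies $\bar f\ge\frac34$.

In that event, $q^6(\theta(\sigma)-\frac12)\ge q^3/9>\nu q^2+1$, which forces $\hat y_{\mathrm{in}}=0$, a contradiction. The case $\hat y_{\mathrm{out}}=0$ is symmetric. Hence the output is fractional, and Theorem 2 gives a solution.

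(b) Take a market from (a), with $n$ buyers. Add a third good with $n^4$ loyalists, and join each conformist $i$ to $n-d_i$ of them. All conformists now have degree $n$. Consider an $\varepsilon$-CE of the new market with $\varepsilon=(n+n^4)^{-2}$.

We have $p_3=\Theta(n^4)$ and $p_1,p_2=\Theta(n)$. The new buyers spend at most $n^4\varepsilon\le n^{-4}$ in total on goods 1 and 2, so they hold $O(n^{-5})$ units of those goods.

Each conformist is adjacent to an original loyalist, so her best utility per unit of money is $\Omega(n^{-2})$. Her rate for good 3 is $O(n^{-7})$, and the new buyers contribute $O(n^{-6})$ to her other two rates. Deleting good 3 and the new buyers therefore leaves an $O(n^{-4})$-CE of the original market. For large $n$ this is an $n^{-2}$-CE, and (a) applies. ∎
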